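# Oracle efficiency for multiple sparse precision matrices: how many populations are worth knowing the graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing debiased estimators for $K$ Gaussian graphical models with a common graph have the same limiting variance as a separate analysis of each population. An oracle that knows the graph can do much better. We determine how many populations are needed to match this oracle uniformly, without irrepresentability or a lower bound on edge strengths. Each population has $p$ variables and $n\to\infty$ observations. The degree is at most a known $d$, the eigenvalues lie in a fixed known interval, and squared errors are averaged over populations.

For the whole matrix, the oracle's Cramér–Rao risk is attained, constant included, if $d=o(n)$ and $K/\log p\to\infty$. At least order $\log p$ populations are necessary.

For a prescribed edge, suppose that $d$ exceeds a constant and $dK^4\le p\le\exp\{\max(\sqrt n,\sqrt K)\}$. Then the oracle variance is attainable **if and only if** $d=o(n)$ and $\log K/\log d\to\infty$. In the worst case, no number of populations polynomial in the degree is enough. Above this threshold, a polynomial-time estimator gives asymptotically valid confidence intervals of at most oracle length in all but a vanishing fraction of the populations.

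## 1 Introduction

The graph of a centred Gaussian vector is the set of nonzero off-diagonal entries of its precision matrix $\Omega$. In high dimensions, confidence intervals for these entries are obtained by debiasing a penalized estimate (Janková and van de Geer, 2015) or by sparse regression (Ren et al., 2015). For the entry $(1,2)$, both methods have limiting variance

$$\Omega_{11}\Omega_{22}+\Omega_{12}^2. \tag{1}$$

This is the efficiency bound for a single sparse model with unknown graph (Janková and van de Geer, 2018).

When several populations share a graph, it is natural to estimate them jointly (Guo et al., 2011; Danaher et al., 2014). Bhowal et al. (2025) debias the group graphical lasso and test linear combinations of an entry across a fixed number of populations. Their high-dimensional theory requires irrepresentability conditions and $d=o(\sqrt n/\log p)$. Ren et al. (2016) allow $K$ to grow, with $n\gg d^2(K+\log p)^2/K$ for their linear test. In both papers the variance of each population's statistic is the same as in a separate analysis. The shared graph helps with the remainder terms, but it does not shorten the intervals.

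An oracle that knows the graph can improve on (1) substantially. Consider a star with hub $x_1\sim N(0,1)$ and $d$ leaves, each equal to $\beta x_1$ plus independent standard normal noise. Then (1) equals $1+(d+1)\beta^2$, while the oracle variance is $1+2\beta^2$. If $d\beta^2=t$ is fixed and $d\to\infty$, the eigenvalues stay bounded and the ratio tends to $1+t$.

The usual route to the oracle variance is exact recovery of the graph, through a nonconcave penalty (Fan et al., 2009) or through selection and refitting (Ma and Michailidis, 2016). Exact recovery requires a lower bound on edge strengths, as in the shared-support method of Bhowal et al. (2026). Without such a bound the classical oracle property is not uniform (Leeb and Pötscher, 2008). We ask when a shared sparsity pattern makes it uniform.

Let $\mathcal R_F$ and $\mathcal R_{12}$ be the minimax ratios of the risk to the oracle bound, for the whole matrix and for the edge $(1,2)$. Both are averaged over populations, and eigenvalues are bounded throughout. We prove the following.

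* If $d=o(n)$ and $K/\log p\to\infty$, then $\mathcal R_F\to1$. If $n\to\infty$ and $K/\log p\to0$, then $\mathcal R_F\to\infty$.
* Suppose $d_0\le d\le cn$, $K\ge(Cd)^{44}$ and $dK^4\le p\le\exp\{\max(\sqrt n,\sqrt K)\}$. Then
$$cK^{-C/\log d}-Cn^{-1/3}\ \le\ \mathcal R_{12}-1\ \le\ CK^{-c/\log d}+C(d/n)^{1/4}.$$
The lower bound also holds for all smaller $K$.

The second statement is the main result. To my knowledge, neither side of it has appeared before.

The closest precedent for the first statement is Lounici et al. (2011), where $\log p$ disappears from the *rate* of multi-task regression once there are $\log p$ tasks. In a single regression, van de Geer (2019) obtains a variance below the usual debiased one by a different mechanism, namely a least favourable direction that is not sparse.

The proofs borrow several ideas. Inversion of local covariance blocks and estimation on graph neighbourhoods come from work on known graphs (Wiesel and Hero, 2012; Meng et al., 2014). Independent nuisance fits come from Newey and Robins (2018), and the exchange argument adapts Shalev-Shwartz et al. (2010). The lower bound combines a new graph construction with Maurey's random sparsification (Pisier, 1981) and the second moment method (Ingster and Suslina, 2003).

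Section 2 treats the whole matrix and proves the common lemmas. Section 3 constructs the estimator of a prescribed edge and its confidence intervals. Section 4 proves the lower bound and the threshold.

### 1.1 Notations

Let $V=\{1,\dots,p\}$ with $p\ge3$. A *pattern* is a symmetric set of index pairs that contains the diagonal. Its degree is the largest number of off-diagonal pairs in a row. The map $P_S$ sets entries outside $S$ to zero.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\operatorname{sym}A=(A+A^T)/2$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. Vectors and matrices indexed by subsets of $V$ are padded with zeros when needed. The average over $k=1,\dots,K$ is $\operatorname{av}_k$. Positive constants $c,C,C_0,d_0,\dots$ depend only on $L$ below.

### 1.2 Model setup

Population $k$ provides $n$ independent copies of $x^k\sim N(0,\Sigma^k)$, and $\Omega^k=(\Sigma^k)^{-1}$. Different populations are independent.

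**Assumption 1** (Shared sparsity). All $\Omega^k$ are supported on one pattern $S$ of degree at most $d$, where $d\ge1$. Entries on $S$ may be arbitrarily small or zero.

**Assumption 2** (Bounded eigenvalues). For a fixed $L\in(0,1)$, all eigenvalues of all $\Omega^k$ lie in $[L,1/L]$.

Estimators may use $d$ and $L$, but not $S$.

On symmetric matrices supported on $S$, define $\Gamma_S\Delta=P_S(\Sigma\Delta\Sigma)$. When $S$ is known, the Fisher information of one observation is $\Gamma_S/2$. Put $q_\Omega(B)=2\operatorname{tr}(B\Omega B\Omega)$. For symmetric $A$ supported on $S$, the Cramér–Rao bound for $\langle A,\Omega\rangle$ is

$$v_S(\Omega;A)=2\langle A,\Gamma_S^{-1}A\rangle=\min\{q_\Omega(B):B=B^T,\ P_SB=A\}.$$

Indeed, $B_{S,\Omega}(A)=\Sigma(\Gamma_S^{-1}A)\Sigma$ is feasible, and $\Omega B_{S,\Omega}(A)\Omega$ is supported on $S$. Hence every feasible $B$ satisfies

$$q_\Omega(B)=v_S(\Omega;A)+q_\Omega\big(B-B_{S,\Omega}(A)\big). \tag{2}$$

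Let $A_0=\operatorname{sym}(e_1e_2^T)$. The oracle bounds for the edge $(1,2)\in S$ and for the whole matrix are

$$v_S(\Omega)=v_S(\Omega;A_0)\asymp1,\qquad w_S(\Omega)=2\operatorname{tr}\Gamma_S^{-1}\asymp|S|.$$

The choice $B=A_0$ gives (1). The oracle improves on it by using estimates of the non-edges as control variates.

**Definition 1.2.1.** With suprema over all $(S,\Omega^1,\dots,\Omega^K)$ satisfying Assumptions 1 and 2, and with $(1,2)\in S$ in the second case, set

$$\mathcal R_F=\inf_{\hat\Omega}\sup\frac{n\operatorname{av}_k\mathbb E\|\hat\Omega^k-\Omega^k\|_F^2}{\operatorname{av}_kw_S(\Omega^k)},\qquad
\mathcal R_{12}=\inf_{\hat\omega}\sup\frac{n\operatorname{av}_k\mathbb E(\hat\omega^k-\Omega^k_{12})^2}{\operatorname{av}_kv_S(\Omega^k)}.$$

Two standard facts are used repeatedly. If $\hat\Sigma$ is computed from $n'$ observations and $W=\hat\Sigma-\Sigma$, then

$$\mathbb E\langle M,W\rangle^2=q_\Sigma(\operatorname{sym}M)/n'\le C\|M\|_F^2/n'. \tag{3}$$

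Next, let a scalar parameter $\xi$ have prior density $\pi_h(\xi)=(2/h)\sin^2(\pi\xi/h)$ on $[h,2h]$, independently of all other parameters. If the Fisher information about $\xi$ is at most $I$, the van Trees inequality (Gill and Levit, 1995) gives

$$\mathbb E(\hat\xi-\xi)^2\ge(I+4\pi^2/h^2)^{-1}\quad\text{for every estimator }\hat\xi. \tag{4}$$

## 2 Convergence to the oracle risk for the precision matrices

**Theorem 2.1.**

1. *If $d\le cn$ and $\log p\le K$, then*
$$\mathcal R_F\le1+C(d/n)^{1/4}+C(\log p/K)^{1/12}.$$
2. *Always $\mathcal R_F\ge1-Cn^{-1/3}$. If $p\ge C$, then also $\mathcal R_F\ge c\min(n,\log p/K)$.*

*Proof.* Put $D=\lceil3d/L^4\rceil$. For a number $\eta\in[(d/n)^{1/4},1]$, divide each sample into ten *small blocks* of size $n_1=\lfloor\eta n/20\rfloor$ and a *main block* of size $n_2=n-10n_1$. For $d\le cn$ we have

$$n_1\ge4D+20,\qquad n_1\asymp\eta n,\qquad n/n_2\le1+\eta,\qquad nd/n_1^2\le C\eta^2. \tag{5}$$

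We first prove five lemmas, which are used again in Section 3.

For $J\subseteq V\setminus\{a\}$, define

$$t_a^k(J)=\operatorname{var}(x_a^k\mid x_J^k)-1/\Omega_{aa}^k,\qquad F_a(J)=\sum_kt_a^k(J).$$

Thus $F_a$ vanishes at the true neighbourhood of $a$. In a block with data matrix $X$, write

$$X_a=X_J\beta+g+g',\qquad g'=X_a-\mathbb E[X_a\mid X_{-a}], \tag{6}$$

where $\beta$ is the population regression coefficient. Then $X_J$, $g$ and $g'$ are independent, with $g\sim N(0,t_a(J)I)$ and $g'\sim N(0,I/\Omega_{aa})$.

Let $\mathrm{RSS}_a^k(J)$ be the residual sum of squares of $X_a$ on $X_J$ in the first block of population $k$. Set

$$\hat F_a(J)=\sum_k\left\{\frac{\mathrm{RSS}_a^k(J)}{n_1-|J|}-\frac{\|g'^k\|^2}{n_1}\right\}.$$

The unobserved second term does not depend on $J$, so $\hat F_a$ can be minimized from the data.

**Lemma 2.2.** *Let $z=C_0(\sqrt{K\log p}+\log p)/n_1$, with $C_0\ge1$ sufficiently large. There is a random variable $Y\ge0$ with $\mathbb P(Y>y)\le e^{-y}$ such that, for all $a$, all $|J|\le D$ and all $\kappa\in(0,1]$,*

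$$|\hat F_a(J)-F_a(J)|\le\kappa F_a(J)+\kappa^{-1}z(|J|+1+Y).$$

*Proof.* Let $j=|J|$ and $\nu=n_1-j$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_J$. The summand of $\hat F_a(J)$ is

$$(g^T\Pi g+2g^T\Pi g')/\nu+g'^T(\Pi/\nu-I/n_1)g'.$$

Given the matrices $X_J$, the sum is a quadratic form in standard normal variables with mean $F_a(J)$. Its matrix has spectral norm at most $C/n_1$ and squared Frobenius norm at most $C(n_1F_a(J)+Kj)/n_1^2$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the deviation is at most

$$C\big\{\sqrt{(n_1F_a(J)+Kj)x}+x\big\}/n_1$$

with probability at least $1-2e^{-x}$.

Take $x=3(j+1)\log p+y$. The failure probabilities sum over $(a,J)$ to at most $e^{-y}$. Now use $C\sqrt{F_ax/n_1}\le\kappa F_a+C'x/(\kappa n_1)$ and $\sqrt{Kjx}\le C\sqrt{K\log p}\,(j+1+y)$. Let $Y$ be the least $y\ge0$ for which all the asserted inequalities hold. ∎

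**Lemma 2.3.** *Let $X$ have independent $N(0,\Sigma)$ rows, and let $\mathbb E_a=\mathbb E[\,\cdot\mid X_{-a}]$. If the functions $f_a(X)$ and their weak gradients are square integrable, then*

$$\mathbb E\Big\{\sum_a(f_a-\mathbb E_af_a)\Big\}^2\le C\sum_a\mathbb E\|\nabla f_a\|_F^2.$$

*Proof.* Write $X=Z\Sigma^{1/2}$ and take gradients in $Z$, which changes only the constant. The operator $\mathbb E_a$ integrates out $Zu_a$, where $u_a=\Omega^{1/2}e_a/\sqrt{\Omega_{aa}}$ is a unit vector. Moreover, $\sum_au_au_a^T\preceq L^{-2}I$.

Let $f_{a,j}$ be the Hermite component of $f_a$ of degree $j$. The Hermite basis built on an orthonormal basis containing $u_a$ shows that $\mathbb E_a$ preserves degrees. Hence the component of degree $j$ of the sum is $G_j=\sum_a(I-\mathbb E_a)f_{a,j}$. By Cauchy–Schwarz and the conditional Gaussian Poincaré inequality,

$$\mathbb EG_j^2=\sum_a\mathbb E[f_{a,j}(G_j-\mathbb E_aG_j)]
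\le\Big(\sum_a\mathbb Ef_{a,j}^2\Big)^{1/2}\Big(\sum_a\mathbb E\|(\nabla G_j)u_a\|^2\Big)^{1/2}.$$

The last sum is at most $L^{-2}\mathbb E\|\nabla G_j\|_F^2=L^{-2}j\,\mathbb EG_j^2$. Thus $\mathbb EG_j^2\le L^{-2}j\sum_a\mathbb Ef_{a,j}^2$. Sum over $j$, using $\sum_jj\,\mathbb Ef_{a,j}^2=\mathbb E\|\nabla f_a\|_F^2$. ∎

Now fix $U\subseteq V$ and sets $J_a\subseteq V\setminus\{a\}$ of size at most $D$, for $a\in U$. Put

$$N_a=J_a\cup\{a\},\qquad \varepsilon_k=\sum_{a\in U}t_a^k(J_a),\qquad S_0=\{(a,b)\in U^2:a\in N_b,\ b\in N_a\}.$$

We drop $k$ when discussing one population. From a small block $X$, form the $p\times|U|$ matrix $\hat\Theta$ with columns

$$\hat\theta_a=(n_1-|N_a|-1)(X_{N_a}^TX_{N_a})^{-1}e_a.$$

Fix a smooth $\phi:\mathbb R\to[L/2,2/L]$ that is the identity on $[L,1/L]$ and equals $1$ outside a compact set. The *pilot estimate* is the $U\times U$ matrix $\check\Omega=\phi(P_{S_0}\operatorname{sym}\hat\Theta_{U\cdot})$, where $\phi$ acts on eigenvalues.

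**Lemma 2.4.** *Let $\Theta=\mathbb E\hat\Theta$ have columns $\theta_a$.*

1. *We have $\theta_a=\Sigma_{N_aN_a}^{-1}e_a$, $\operatorname{cov}(\hat\theta_a)\preceq(C/n_1)I$, and*
$$t_a(J_a)\asymp\|\theta_a-\Omega_{\cdot a}\|^2\asymp\sum_{b\notin N_a}\Omega_{ba}^2.$$
*In particular, $\|P_{S_0^c}\Omega_{UU}\|_F^2\le C\varepsilon$.*
2. *We have $\hat\Theta-\Omega_{\cdot U}=\Delta_0+\Delta_1$, where $\mathbb E\|\Delta_1\|_F^2\le C\varepsilon$ and, for deterministic $M$ of compatible size,*
$$\mathbb E\langle M,\Delta_0\rangle^2\le\frac C{n_1}\|M\|_F^2,\qquad\mathbb E\|\Delta_0M\|_F^2\le\frac{Cd}{n_1}\|M\|_F^2.$$
3. *We have $\check\Omega-\Omega_{UU}=R_0+R_1$, where $R_0,R_1$ are symmetric with spectral norms at most $C$, and*
$$\mathbb ER_0^2\preceq\frac{Cd}{n_1}I,\qquad\mathbb E\|R_0\|_F^2\le\frac{C|S_0|}{n_1},\qquad\mathbb E\|R_1\|_F^2\le C\varepsilon.$$

*Proof.* (1) Let $G=X_{N_a}^TX_{N_a}$ and $\sigma^2=\operatorname{var}(x_a\mid x_{J_a})$. Then $G^{-1}e_a=(e_a-\hat\beta)/\mathrm{RSS}$, where $\hat\beta$ is the least squares estimate. Given $X_{J_a}$, this estimate is unbiased and independent of $\mathrm{RSS}\sim\sigma^2\chi^2_{n_1-|J_a|}$. Therefore $\mathbb E[\hat\theta_a\mid X_{J_a}]=(e_a-\beta)/\sigma^2=\Sigma_{N_aN_a}^{-1}e_a$.

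Differentiation gives $\|\nabla(y^T\hat\theta_a)\|_F\le2n_1\|y_{N_a}\|\lambda_{\min}(G)^{-3/2}$. A standard Gaussian $n_1\times j$ matrix with $2\le j\le n_1$ satisfies

$$\mathbb P(\sigma_{\min}\le s)\le(e\sqrt{n_1}\,s/\nu)^\nu,\qquad\nu=n_1-j+1$$

(Halko et al., 2011, Proposition A.3). With (5), and monotonicity in $j$ when $j=1$, this yields $\mathbb E\lambda_{\min}(G)^{-3}\le Cn_1^{-3}$. Hence

$$\mathbb E\|\nabla(y^T\hat\theta_a)\|_F^2\le C\|y_{N_a}\|^2/n_1. \tag{7}$$

The singular set has codimension at least two, so this is also the weak gradient. The Poincaré inequality gives the covariance bound.

The vector $\theta_a$ is the $\Sigma$-orthogonal projection of $\Omega_{\cdot a}$ onto vectors supported on $N_a$. The squared $\Sigma$-norm of the residual is $\Omega_{aa}-\sigma^{-2}\asymp t_a(J_a)$. This proves the two equivalences.

(2) Let $\Delta_0$ have columns $\hat\theta_a-\mathbb E_a\hat\theta_a$. Lemma 2.3 and (7) give

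$$\mathbb E\langle M,\Delta_0\rangle^2\le\frac C{n_1}\sum_{a\in U}\sum_{b\in N_a}M_{ba}^2.$$

Taking $M=e_by^T$ and summing over $b$ gives $\mathbb E\|\Delta_0y\|^2\le C(D+1)\|y\|^2/n_1$. Both bounds on $\Delta_0$ follow.

Column $a$ of $\Delta_1$ is $\theta_a-\Omega_{\cdot a}+\mathbb E_a(\hat\theta_a-\theta_a)$. Given $X_{J_a}$, each coordinate $f$ of $\hat\theta_a-\theta_a$ is a centred function of $g+g'$ in (6), and $\mathbb E_af=\mathbb E[f\mid X_{J_a},g]$. Conditioning on $g$ multiplies the squared norm of the Hermite component of degree $j$ by $(t_a/\sigma^2)^j$. Thus $\mathbb E(\mathbb E_af)^2\le Ct_a\mathbb Ef^2\le Ct_a/n_1$. Summing over the coordinates in $N_a$ and then over $a$ proves the bound on $\Delta_1$.

(3) Put $E=P_{S_0}\operatorname{sym}(\Delta_0)_{U\cdot}$. Part 2 gives

$$\mathbb E(e_a^TEy)^2\le\frac C{n_1}\sum_{b:(a,b)\in S_0}y_b^2.$$

Consequently $\mathbb EE^2\preceq(Cd/n_1)I$ and $\mathbb E\|E\|_F^2\le C|S_0|/n_1$.

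Define $R_0=\phi(\Omega_{UU}+E)-\Omega_{UU}$ and $R_1=\check\Omega-\phi(\Omega_{UU}+E)$. A Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. This gives both Frobenius bounds.

Finally, write $\phi(x)=1+\int e^{itx}\hat\phi(t)\,dt$ with $\hat\phi$ a Schwartz function. By Duhamel's formula,

$$R_0y=i\int\hat\phi(t)\int_0^te^{is(\Omega_{UU}+E)}E\,e^{i(t-s)\Omega_{UU}}y\,ds\,dt.$$

The left exponential is unitary, and the vector to the right of $E$ is deterministic. Minkowski's inequality gives $\mathbb E\|R_0y\|^2\le Cd\|y\|^2/n_1$. ∎

**Lemma 2.5.** *Let $S_1$ be a fixed pattern on $U$. For each $k$, let $T'^k,T''^k$ be two independent copies of a symmetric random matrix whose entries have variance at most $C/n_1$. Assume independence across $k$, and put*

$$b_0=\operatorname{av}_k\|P_{S_1}(\mathbb ET'^k-\Omega^k)\|_F^2.$$

*For $\delta\ge K^{-1/2}$, let $\hat S$ consist of the diagonal and the pairs of $S_1$ with $\operatorname{av}_kT'^k_{ab}T''^k_{ab}>\delta/n_1$. Then*

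$$\mathbb E\operatorname{av}_k\|P_{S_1\setminus\hat S}\Omega^k\|_F^2\le C\Big(b_0+\frac{|S_1|\delta}{n_1}\Big),\qquad
\mathbb E|\hat S\setminus S|\le\frac C\delta\Big(n_1b_0+\frac{|S_1|}{\sqrt K}\Big).$$

*Proof.* The statistic for $(a,b)$ has mean $\mu=\operatorname{av}_k(\mathbb ET'^k_{ab})^2$ and variance at most $C(\mu/n_1+n_1^{-2})/K$. We have $\mu\,\mathbb P((a,b)\notin\hat S)\le C\delta/n_1$. This is trivial if $\mu\le2\delta/n_1$, and follows from Chebyshev's inequality otherwise. Since $\operatorname{av}_k(\Omega_{ab}^k)^2$ is at most $2\mu$ plus twice the average squared bias, the first bound follows.

The absolute first moment of the statistic is at most $C(\mu+K^{-1/2}/n_1)$. The values of $\mu$ over $S_1\setminus S$ sum to at most $b_0$. Markov's inequality gives the second bound. ∎

**Lemma 2.6.** *Let $\Omega$ and $\check\Omega$ have eigenvalues in $[L/2,2/L]$. Put $\hat B=B_{\hat S,\check\Omega}(A)$ and $B^\circ=B_{\hat S,\Omega}(A)$. Then*

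$$\|\hat B\|_F+\|B^\circ\|_F\le C\|A\|_F,\qquad\|\hat B-B^\circ\|_F\le C\|(\check\Omega-\Omega)B^\circ\|_F.$$

*Proof.* The first bound follows from the formula for the minimizer. The matrix $H=\hat B-B^\circ$ vanishes on $\hat S$, while $\check\Omega\hat B\check\Omega$ and $\Omega B^\circ\Omega$ are supported on $\hat S$. Thus

$$c\|H\|_F^2\le\langle H,\check\Omega H\check\Omega\rangle=\langle H,\Omega B^\circ\Omega-\check\Omega B^\circ\check\Omega\rangle\le C\|H\|_F\|(\check\Omega-\Omega)B^\circ\|_F.\qquad∎$$

*Proof of part 1 of Theorem 2.1.* Set $\lambda=\sqrt{\log p/K}$, $\eta=\max\{(d/n)^{1/4},\lambda^{1/6}\}$ and $U=V$. Let $J_a$ minimize $\hat F_a(J)+4z|J|$ over $|J|\le d$. Compare $J_a$ with the true neighbourhood, of size $d_a$, using Lemma 2.2 with $\kappa=1/2$. This gives

$$F_a(J_a)/2+2z|J_a|\le6zd_a+4z(1+Y).$$

Since $\sum_a(d_a+1)=|S|$ and $z\le CK\lambda/n_1$, we obtain

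$$\mathbb E|S_0|\le C|S|,\qquad\mathbb E\operatorname{av}_k\varepsilon_k\le C|S|\lambda/n_1. \tag{8}$$

Apply Lemma 2.5, conditionally on the first block, with $S_1=S_0$, $\delta=\sqrt\lambda$, and copies of $\operatorname{sym}\hat\Theta$ from two new blocks. Here $b_0\le C\operatorname{av}_k\varepsilon_k$. The resulting pattern has degree at most $d$ and satisfies

$$\mathbb E\operatorname{av}_k\|P_{\hat S^c}\Omega^k\|_F^2\le C|S|\sqrt\lambda/n_1,\qquad\mathbb E|\hat S\setminus S|\le C|S|\sqrt\lambda. \tag{9}$$

In each population, compute pilots $\check\Omega,\check\Omega',\check\Omega''$ from three more blocks, with errors $R,R',R''$. Compute $\hat\Sigma$ from the main block. Write $\hat B_A=B_{\hat S,\check\Omega}(A)$ and $B_A^\circ=B_{\hat S,\Omega}(A)$, both linear in $A$. Define the symmetric matrix $\hat\Omega$, supported on $\hat S$, by

$$\langle A,\hat\Omega\rangle=\langle\hat B_A,\ \check\Omega'+\check\Omega''-\check\Omega'\hat\Sigma\check\Omega''\rangle$$

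for all symmetric $A$ supported on $\hat S$. Expanding,

$$\langle A,\hat\Omega-\Omega\rangle=-\langle\Omega B_A^\circ\Omega,W\rangle+\langle\hat B_A,P_{\hat S^c}\Omega-R'\Sigma R''\rangle-\langle\check\Omega'\hat B_A\check\Omega''-\Omega B_A^\circ\Omega,W\rangle.$$

Condition on the first three blocks, and sum the second moments of each term over an orthonormal basis of such $A$.

By (3), the first term contributes $w_{\hat S}(\Omega)/n_2$.

The map $A\mapsto\hat B_A$ has bounded norm. By independence and Lemma 2.4(3), the second term therefore contributes at most

$$C\big(\|P_{\hat S^c}\Omega\|_F^2+\varepsilon+d|S_0|/n_1^2\big).$$

For the third term, boundedness of $\Gamma_{\hat S}^{-1}$ gives $\sum_A\|B_A^\circ y\|^2\le C\sum_A\|A\Sigma y\|^2\le Cd\|y\|^2$. By (3) and Lemma 2.6, its contribution is at most

$$\frac Cn\sum_A\mathbb E\|RB_A^\circ\|_F^2\le\frac{Cd}n\,\mathbb E\|R\|_F^2\le\frac{Cd}n\Big(\frac{|S_0|}{n_1}+\varepsilon\Big).$$

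The squared error outside $\hat S$ is $\|P_{\hat S^c}\Omega\|_F^2$. Also, eigenvalue interlacing gives $w_{\hat S}\le w_{\hat S\cup S}\le w_S+C|\hat S\setminus S|$. Combining these facts with (5), (8), (9) and $\sqrt\lambda\le\eta^3$, we get

$$\big(n\operatorname{av}_k\mathbb E\|\hat\Omega^k-\Omega^k\|_F^2\big)^{1/2}\le\big\{(1+C\eta)\operatorname{av}_kw_S(\Omega^k)\big\}^{1/2}+C\eta|S|^{1/2}.$$

Part 1 follows because $w_S\asymp|S|$.

*Proof of part 2.* For the first bound, take diagonal matrices with entries $1+\xi_a^k$, where the $\xi_a^k$ are independent with density $\pi_h$ and $h=n^{-1/3}$. The information about each is at most $n/2$, and $w_S\le2p(1+2h)^2$. Apply (4). For bounded $n$ the assertion is trivial after enlarging $C$.

The second bound is a standard packing argument; compare the rates of Cai et al. (2016). Let $p'=\lfloor p/2\rfloor$. Greedy selection gives at least $p'!/(2^{p'}\lceil p'/2\rceil!)\ge e^{cp\log p}$ permutations of $p'$ symbols at mutual Hamming distance at least $p'/2$. Each defines a bipartite matching with adjacency matrix $M$.

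Give all populations the precision matrix $I+\mu M$, where $\mu^2=c\min\{1,\log p/(nK)\}$. The Kullback–Leibler divergence from the identity model is at most $CnKp\mu^2$, and the squared Frobenius separation is at least $cp\mu^2$. Fano's inequality and $w_S\le Cp$ give $\mathcal R_F\ge cn\mu^2$. ∎

**Remark 1.** The estimator in Theorem 2.1 searches over all neighbourhoods of size at most $d$. No claim about its running time is made.

## 3 Results related to inference on a prescribed edge

Theorem 2.1 controls an average over edges and says nothing about a given one. For a given edge we use one further assumption, which is implied for large $n$ by the usual condition $d=o(\sqrt n/\log p)$.

**Assumption 3** (Dimension). $\log p\le\max(\sqrt n,\sqrt K)$.

Suppose $K\ge(D+1)^{44}$, and put

$$\rho=K^{1/44},\qquad\eta=\max\{(d/n)^{1/4},1/\rho\},\qquad r=\lfloor\log\rho/\log(D+1)\rfloor,\qquad\delta=\rho^{-4}.$$

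Given independent copies $\hat\Theta,\tilde\Theta$ and an independent $\hat\Sigma$, define the debiased $U\times U$ matrix

$$T=\operatorname{sym}\big(\hat\Theta_{U\cdot}^T+\tilde\Theta_{U\cdot}-\hat\Theta^T\hat\Sigma\tilde\Theta\big).$$

It satisfies the identity

$$T-\Omega_{UU}=-\operatorname{sym}\big\{(\hat\Theta-\Omega_{\cdot U})^T\Sigma(\tilde\Theta-\Omega_{\cdot U})+\hat\Theta^TW\tilde\Theta\big\}. \tag{10}$$

The estimator is constructed in four steps, on disjoint blocks.

1. *Neighbourhoods.* Start with any $J\subseteq V\setminus\{a\}$ of size $D$. Replace it by the minimizer of $\hat F_a$ among sets of size $D$ that differ from it by at most one exchange. Repeat $\lceil4dL^{-2}\log(nK)\rceil$ times to obtain $J_a$. If $p-1\le D$, take $J_a=V\setminus\{a\}$ instead. Put $U_0=\{1,2\}$, $U_{t+1}=\bigcup_{a\in U_t}N_a$ and $U=U_r$. Then $|U|\le2\rho$.
2. *Pruning.* Form two copies of $T$ per population from six small blocks. Obtain $\hat S$ from Lemma 2.5 with $S_1=U\times U$, and add the edge $(1,2)$.
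3. *Weights.* Compute the pilot $\check\Omega^k$ from one small block, and set $\hat B^k=B_{\hat S,\check\Omega^k}(A_0)$.
4. *Estimation.* Form $T^k$ from the last two small blocks, with $\hat\Sigma$ from the main block. Return
$$\hat\omega^k=\langle\hat B^k,T^k\rangle,\qquad\hat v_k=q_{\check\Omega^k}(\hat B^k).$$

These steps use a number of least squares fits and spectral decompositions that is polynomial in $n,p,K$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, $(1,2)\in S$, $d\le cn$ and $K\ge(D+1)^{44}$. Put $\psi=(d/n)^{1/4}+K^{-c/\log(2d)}$. Then*

$$n\operatorname{av}_k\mathbb E(\hat\omega^k-\Omega_{12}^k)^2\le\operatorname{av}_kv_S(\Omega^k)+C\psi,\qquad
\operatorname{av}_k\mathbb E\big(\hat v_k-v_S(\Omega^k)\big)_+\le C\psi.$$

*In particular, $\mathcal R_{12}\le1+C\psi$.*

*Proof.* We first bound what Step 1 misses, and then the cost of working only on $U$.

**Lemma 3.2.** *We have $n\,\mathbb E\operatorname{av}_k\varepsilon_k^2\le C\rho^{-5}$.*

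*Proof.* If $p-1\le D$, every $\varepsilon_k$ is zero. Otherwise fix $a$, let $J_*$ be its true neighbourhood, and take $|J|=D$ with $F=F_a(J)>0$. Let $\beta^k$ and $\beta_*^k$ be the population regression coefficients on $J$ and $J_*$. The vector $y^k=\Sigma^k(\beta_*^k-\beta^k)$ vanishes on $J$, so

$$F=\sum_k(\beta_*^k-\beta^k)^Ty^k=\sum_k\sum_{b\in J_*\setminus J}\beta_{*b}^ky_b^k\le(F/L)^{1/2}\Big\{\sum_{b\in J_*\setminus J}\sum_k(y_b^k)^2\Big\}^{1/2}.$$

Hence some $b\in J_*\setminus J$ has $\sum_k(y_b^k)^2\ge LF/d$. Adding $b$ lowers $F$ by at least $\sum_k(y_b^k)^2/\Sigma_{bb}^k\ge L^2F/d$.

The enlarged set has at least $D-d\ge2d/L^4$ elements outside $J_*$. The squares of their regression coefficients, summed also over $k$, total at most $F/L$. Deleting a suitable one therefore costs at most $F/\{L^2(D-d)\}\le L^2F/(2d)$. Thus some exchange multiplies $F$ by at most $1-L^2/(2d)$.

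Apply Lemma 2.2 with $\kappa=L^2/(12d)$. Successive iterates $J,J'$ of Step 1 satisfy

$$F_a(J')\le\Big(1-\frac{L^2}{4d}\Big)F_a(J)+Cdz(d+Y).$$

Initially $F_a\le K/L$. It follows that $F_{\max}=\max_aF_a(J_a)\le Cd^3z(1+Y)$. Since $\sum_k\varepsilon_k\le|U|F_{\max}$ and $\varepsilon_k\le|U|/L$,

$$\operatorname{av}_k\varepsilon_k^2\le C\rho^2\min(F_{\max},F_{\max}^2)/K.$$

Recall that $d\le\rho$ and $n/n_1\le C\rho$. If $\log p\le\sqrt K$, the first term of the minimum bounds $n\,\mathbb E\operatorname{av}_k\varepsilon_k^2$ by $C\rho^6K^{-1/4}=C\rho^{-5}$. Otherwise $\sqrt K<\log p\le\sqrt n$, so $K\log p+\log^2p\le2n\sqrt K$. The second term then gives $C\rho^{10}K^{-1/2}\le C\rho^{-5}$. ∎

**Lemma 3.3.** *Let $v_k^\circ=v_{\hat S}(\Omega_{UU}^k)$. Always $v_k^\circ\le C$. If $\hat S\subseteq S$, then*

$$v_k^\circ\le v_S(\Omega^k)+C(e^{-cr}+\varepsilon_k).$$

*Proof.* The first claim follows by taking $B=A_0$. For the second we may therefore assume $\varepsilon\le c$. Let $B^*=B_{S,\Omega}(A_0)$, and define

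$$B_0=A_0,\qquad B_{t+1}=B_t-L^2P_{S^c}(\Theta B_t\Theta^T),\qquad t<r.$$

By induction, $B_t$ is supported on $U_t\times U_t$ and $P_SB_t=A_0$.

On matrices supported on $S^c$, the operator $H\mapsto P_{S^c}(\Omega H\Omega)$ has spectrum in $[L^2,L^{-2}]$. Also $P_{S^c}(\Omega B^*\Omega)=0$ and $\|\Theta-\Omega_{\cdot U}\|_F\le C\sqrt\varepsilon$. Therefore

$$\|B_{t+1}-B^*\|_F\le(1-L^4)\|B_t-B^*\|_F+C\sqrt\varepsilon\,\big(1+\|B_t-B^*\|_F\big).$$

This gives $\|B_r-B^*\|_F\le C(1-L^4/2)^r+C\sqrt\varepsilon$. Since $\hat S\subseteq S$, the matrix $B_r$ is feasible in the definition of $v_k^\circ$. Apply (2). ∎

We now complete the proof of the theorem. Condition on Step 1. By (10) and Lemma 2.4(1), the bias of each matrix in Step 2 has Frobenius norm at most $C\varepsilon_k$. Its entries have variance at most $C/n_1$. This follows from (3), Lemma 2.4(1) and the decomposition

$$\hat\theta_a^T\hat\Sigma\tilde\theta_b-\theta_a^T\Sigma\theta_b=\hat\theta_a^TW\tilde\theta_b+(\hat\theta_a-\theta_a)^T\Sigma\tilde\theta_b+\theta_a^T\Sigma(\tilde\theta_b-\theta_b).$$

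With unconditional expectations, define

$$\Xi_k=n\,\mathbb E\varepsilon_k^2+n\,\mathbb E\|P_{\hat S^c}\Omega_{UU}^k\|_F^2+\mathbb P(\hat S\not\subseteq S).$$

Lemmas 2.5 and 3.2 give

$$\operatorname{av}_k\Xi_k\le C\big\{\rho^{-5}+\rho^3\delta+(\rho^{-5}+\rho^2K^{-1/2})/\delta\big\}\le C/\rho. \tag{11}$$

Next condition on Steps 1–3, so that $\hat B$ is fixed with $\|\hat B\|_F\le C$. By (10), $\hat\omega-\Omega_{12}=\zeta+\mathrm{rem}$, where

$$\zeta=-\langle\Omega_{\cdot U}\hat B\Omega_{U\cdot},W\rangle,$$

$$\mathrm{rem}=\langle\hat B,P_{\hat S^c}\Omega_{UU}\rangle-\langle\hat\Theta-\Omega_{\cdot U},\Sigma(\tilde\Theta-\Omega_{\cdot U})\hat B\rangle-\langle\hat\Theta\hat B\tilde\Theta^T-\Omega_{\cdot U}\hat B\Omega_{U\cdot},W\rangle.$$

Split both factors of the middle term as in Lemma 2.4(2). By independence, the four resulting products have second moments at most $Cd/n_1^2$, $C\varepsilon/n_1$, $C\varepsilon/n_1$ and $C\varepsilon^2$. By (3) and the same lemma, the last term has second moment at most $C(u+u^2)/n_2$, where $u=d/n_1+\varepsilon$. Using $\varepsilon/n_1\le\varepsilon^2+n_1^{-2}$ and (5), we obtain

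$$n\,\mathbb E\,\mathrm{rem}_k^2\le C(\Xi_k+\eta^2). \tag{12}$$

The conditional variance of $\zeta_k$ is $s_k/n_2$, where $s_k=q_{\Omega^k}(\hat B^k)$. Both $s_k$ and $\hat v_k$ lie between positive constants. Apply Lemma 2.6 to $\Omega_{UU}^k$, and then Lemma 2.4(3). Since $\mathbb E\varepsilon_k\le\Xi_k+1/n$,

$$\mathbb E|s_k-v_k^\circ|+\mathbb E|\hat v_k-v_k^\circ|\le C(d/n_1+\mathbb E\varepsilon_k)^{1/2}\le C(\eta+\Xi_k^{1/2}). \tag{13}$$

Lemma 3.3 gives

$$\mathbb E\big(v_k^\circ-v_S(\Omega^k)\big)_+\le C(e^{-cr}+\eta+\Xi_k). \tag{14}$$

Finally,

$$n\,\mathbb E(\hat\omega^k-\Omega_{12}^k)^2\le(1+\eta)\mathbb Es_k+C(n\,\mathbb E\,\mathrm{rem}_k^2)^{1/2}+n\,\mathbb E\,\mathrm{rem}_k^2.$$

Average over $k$ and use (11)–(14). Both assertions follow because $\eta+\rho^{-1/2}+e^{-cr}\le C\psi$. ∎

The same expansion gives confidence intervals and tests.

**Theorem 3.4.** *Consider any sequence of models satisfying Assumptions 1–3 with $(1,2)\in S$, $d/n\to0$ and $\log K/\log(2d)\to\infty$.*

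1. *Uniformly over all but $o(K)$ populations,*
$$\sqrt{n/\hat v_k}\,(\hat\omega^k-\Omega_{12}^k)\xrightarrow{D}N(0,1),\qquad\hat v_k\le v_S(\Omega^k)+o_P(1).$$
2. *Let $\mathcal I$ be a set of boundedly many populations. Suppose that, for a fixed $C_*$,*
$$(\Omega_{ab}^k)^2\le C_*\operatorname{av}_l(\Omega_{ab}^l)^2\qquad\text{for all }a\ne b,\ k\in\mathcal I. \tag{15}$$
*Then the conclusions of part 1 hold for each $k\in\mathcal I$. For coefficients $a_k$ that are not all zero,*
$$\frac{\sqrt n\sum_{k\in\mathcal I}a_k(\hat\omega^k-\Omega_{12}^k)}{(\sum_{k\in\mathcal I}a_k^2\hat v_k)^{1/2}}\xrightarrow{D}N(0,1).$$

*Proof.* Given the small blocks, the $\zeta_k$ are independent. Each is an average of $n_2$ independent centred Gaussian quadratic forms with variance $s_k\asymp1$ and fourth moment at most $15s_k^2$. The Berry–Esseen theorem and (12)–(14) give all the conclusions for any bounded set of populations with $\max_k\Xi_k\to0$.

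By (11), the fraction of populations with $\Xi_k>\rho^{-1/2}$ is at most $C\rho^{-1/2}$. This proves part 1.

Under (15), Lemma 2.4(1) gives $\varepsilon_k\le CC_*\operatorname{av}_l\varepsilon_l$. Likewise, $\|P_{\hat S^c}\Omega_{UU}^k\|_F^2$ is at most $C_*$ times its average over populations. Hence $\Xi_k\le C(1+C_*^2)/\rho$, which proves part 2. ∎

**Remark 2.** Part 2 tests the linear combinations considered by Bhowal et al. (2025), with variance at most the oracle variance in place of (1). Condition (15) only prevents a tested population from having an edge far stronger than is typical across populations. It permits arbitrarily weak edges. The theorem also allows $n<\log p$, where a single sample is too small for the usual sparse estimators. The price is a large number of populations.

## 4 Statistical inference with polynomially many populations

We now show that this price cannot be avoided.

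**Theorem 4.1.** *If $d\ge d_0$ and $p\ge dK^4$, then*

$$\mathcal R_{12}\ge1+cK^{-C/\log d}+c\min(d/n,1)-Cn^{-1/3}.$$

*Proof.* It suffices to prove the bound with each of the two positive terms separately, and for large $n$. Fix a sufficiently small $\alpha=\alpha(L)\le1/9$. In both constructions $\Omega_{12}^k=\xi_k$, where the $\xi_k$ are independent with density $\pi_h$. We may assume that estimators take values in $[h,2h]$, so each squared error is at most $h^2$.

*The term in $d/n$.* Let $\ell=\min(d-2,n)$ and $h=n^{-1/3}$. Let $S$ be a clique on $\{1,2\}\cup J$ with $|J|=\ell$. Take $x_J\sim N(0,I)$, and let $(x_1,x_2)$ equal $(\beta_1^Tx_J,\beta_2^Tx_J)$ plus independent Gaussian noise with precision matrix

$$\Psi=\begin{pmatrix}1&\xi\\\xi&1\end{pmatrix}.$$

The remaining variables are independent standard normal. Then $\Omega_{12}=\xi$ and $v_S\le1+4h^2$.

Independently in each population, draw $\beta_1,\beta_2\sim N(0,\alpha I/n)$ conditionally on $\|\beta_i\|^2\le4\alpha$. Assumption 2 then holds. Removing this conditioning in population $k$ changes its Bayes risk by at most $Ch^2e^{-cn}$.

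Now integrate out $\beta_1,\beta_2$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\alpha X_JX_J^T/n$. Given $X_J$, a rotation turns $(X_1,X_2)$ into independent pairs with covariances $\Psi^{-1}+\lambda_iI$. The information about $\xi$ is therefore at most

$$(1+Ch)\,\mathbb E\sum_i(1+\lambda_i)^{-2}\le(1+Ch)\,\mathbb E\sum_i(1-2\lambda_i+3\lambda_i^2)\le(1+Ch)(n-\alpha\ell).$$

Here we used $\mathbb E\sum_i\lambda_i=\alpha\ell$ and $\mathbb E\sum_i\lambda_i^2\le3\alpha^2\ell$. By (4),

$$\mathcal R_{12}\ge1+c\min(d/n,1)-Cn^{-1/3}. \tag{16}$$

*The term in $K$.* Let $b$ be the largest power of $4$ with $2b^2\le d$. For the rest of the proof put

$$r=\lfloor4\log K/\log b\rfloor+1,\qquad m=b^r,\qquad\gamma=(\alpha^2/2)^{4r}.$$

Then $K^4\le m\le bK^4$ and $\gamma\ge cK^{-C/\log d}$. We construct a model in which the oracle gains at least $\gamma$ from knowing that $m$ disjoint pairs are non-edges, with the gain spread evenly over them. The important feature is that $\gamma$ depends on $r$ but not on $b$.

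Let $H$ be the $b\times b$ tensor power of $\mathbf 1\mathbf 1^T-2I_4$. It is a symmetric Hadamard matrix. Each row and column has $\vartheta b$ entries equal to $1$, where $\vartheta=(1+b^{-1/2})/2$.

The model has two sides, each with levels $0,\dots,2r$. Level $2t$ consists of the words $w\in\{1,\dots,b\}^t$. Level $2t+1$ consists of the pairs $(w,i)$ with $w$ of length $t$ and $1\le i\le b$. Vertices $1$ and $2$ are the empty words on the two sides. Define matrices $Q_1,Q_2$, one for each side, that vanish on the last level and otherwise act by

$$Q_1e_w=Q_2e_w=b^{-1/2}\sum_ie_{(w,i)},\qquad
Q_1e_{(w,i)}=b^{-1/2}\sum_jH_{ij}e_{wj},\qquad Q_2e_{(w,j)}=e_{wj}.$$

Each maps level $t<2r$ isometrically into level $t+1$. Each has at most $b$ nonzero entries in any row or column.

On the side with matrix $Q$, take a standard normal vector $Z$ and let

$$x\mid Z\sim N(FZ,\Lambda),\qquad F=\sqrt\alpha(I+Q^T),\qquad\Lambda=I-\alpha(I+Q^TQ).$$

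Then $\Lambda$ is diagonal and $\operatorname{cov}(x)=I+\alpha(Q+Q^T)$. Both $x$ and $Z$ are observed, and their joint precision matrix is

$$\begin{pmatrix}\Lambda^{-1}&-\Lambda^{-1}F\\-F^T\Lambda^{-1}&I+F^T\Lambda^{-1}F\end{pmatrix}.$$

Make the two sides independent. They use at most $12m\le dK^4$ variables, and we add independent standard normal variables to reach $p$. Call the resulting precision matrix $\Omega_0$. Its inverse $\Sigma_0$ is within $4\sqrt\alpha$ of $I$ in spectral norm, so its eigenvalues lie in $[\sqrt L,1/\sqrt L]$.

Next define *cross edges* between the $x$-variables of the two sides. On even levels, join $w$ to $w$. On odd levels, join $(w,i)$ on side 1 to $(w,j)$ on side 2 when $H_{ij}=1$. Let $\mathcal Y$ be the $m$ cross edges of the last level, and $\mathcal X$ all the others. For $\mathcal Y'\subseteq\mathcal Y$, let $S(\mathcal Y')$ be the pattern of $\Omega_0$ together with $\mathcal X\cup\mathcal Y'$. Its degree is at most $(b+1)^2\le d$.

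**Lemma 4.2.** *Let $\bar v=v_{S(\mathcal Y)}(\Omega_0)$. Then $1\le\bar v\le4/3$, and the following hold.*

1. *If $|\mathcal Y'|=m/2$, then $v_{S(\mathcal Y')}(\Omega_0)\le\bar v-\gamma/3$.*
2. *There is a symmetric $\bar\Delta$, supported on the cross edges and constant on $\mathcal Y$, such that*
$$\bar\Delta_{12}=1,\qquad\|\bar\Delta\|_F\le C,\qquad\tfrac12\operatorname{tr}(\Sigma_0\bar\Delta\Sigma_0\bar\Delta)=1/\bar v.$$

*Proof.* For a vector $y$ indexed by cross edges, put $\Delta(y)=\sum_{(u,v)}y_{uv}(e_ue_v^T+e_ve_u^T)$. Since the sides are independent, $\Gamma_{S(\mathcal Y)}\Delta(y)=\Delta(Gy)$, where

$$G_{(u,v),(u',v')}=(\Sigma_0)_{uu'}(\Sigma_0)_{vv'}.$$

It follows that $v_{S(\mathcal Y')}(\Omega_0)$ is the diagonal entry, at the edge $(1,2)$, of the inverse of the principal submatrix of $G$ on $\mathcal X\cup\mathcal Y'$.

We have $G=I+\alpha^2(M+M^T)$, where $M$ is the restriction of $Q_1\otimes Q_2$ to the cross edges. Thus $\|M\|\le1$ and $G\succeq\frac34I$. As $G$ has unit diagonal, $1\le\bar v\le4/3$.

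The nonzero entries of $M$ are of two kinds. The even edge $w$ is sent to each odd edge $((w,i),(w,j))$ with weight $1/b$. That odd edge is sent to the even edge $wj$ with weight $H_{ij}/\sqrt b=1/\sqrt b$.

Levels $2t$ and $2t+1$ have $b^t$ and $\vartheta b^{t+2}$ cross edges. Let $\nu_t$ be the indicator vector of level $t$, normalized to unit length. Counting gives

$$M\nu_t=\sqrt\vartheta\,\nu_{t+1},\qquad M^T\nu_{t+1}=\sqrt\vartheta\,\nu_t\qquad(0\le t<2r).$$

So $G$ preserves the span of the $\nu_t$. On this span it is tridiagonal, with diagonal entries $1$ and off-diagonal entries $\tau=\alpha^2\sqrt\vartheta\ge\alpha^2/2$.

Let $\mathcal T$ be its leading $2r\times2r$ block, which has $0<\det\mathcal T\le1$. By the cofactor formula,

$$f:=G_{\mathcal{YX}}G_{\mathcal{XX}}^{-1}\nu_0=\pm\frac{\tau^{2r}}{\det\mathcal T}\,\nu_{2r},\qquad\text{so that}\qquad\|f\|^2\ge\gamma.$$

The Schur complement $\tilde G=I-G_{\mathcal{YX}}G_{\mathcal{XX}}^{-1}G_{\mathcal{XY}}$ has spectrum in $[3/4,1]$. Block inversion gives

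$$v_{S(\mathcal Y')}(\Omega_0)=v_{S(\emptyset)}(\Omega_0)+f_{\mathcal Y'}^T(\tilde G_{\mathcal Y'\mathcal Y'})^{-1}f_{\mathcal Y'}.$$

The last term is at least $\|f\|^2$ for $\mathcal Y'=\mathcal Y$. Since $f$ is constant, it is at most $\frac23\|f\|^2$ when $|\mathcal Y'|=m/2$. This proves part 1. For part 2, take $\bar\Delta=\Delta(G^{-1}\nu_0)/\bar v$. ∎

Return to the theorem. Divide $\mathcal Y$ into pairs, and let a uniform $s\in\{\pm1\}^{m/2}$ choose one edge from each pair. Call the chosen set $\mathcal Y_s$. Let $\bar\Delta+E_s$ be obtained from $\bar\Delta$ by doubling its entries on $\mathcal Y_s$ and deleting those on $\mathcal Y\setminus\mathcal Y_s$. The matrix $E_s$ is linear in $s$ and is supported on a matching. Hence

$$\|E_s\|\le C/\sqrt m,\qquad\|E_y\|_F\le C\|y\|/\sqrt m\quad\text{for all real vectors }y.$$

Use the prior

$$S=S(\mathcal Y_s),\qquad\Omega^k=\Omega_0+\xi_k(\bar\Delta+E_s). \tag{17}$$

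For small $h$, Assumptions 1 and 2 hold. Since $\Omega^k\preceq(1+Ch)\Omega_0$, we have $q_{\Omega^k}\le(1+Ch)^2q_{\Omega_0}$. Lemma 4.2 therefore gives

$$v_S(\Omega^k)\le\bar v-\gamma/3+Ch. \tag{18}$$

Compare (17) with the model $\bar\Omega^k=\Omega_0+\xi_k\bar\Delta$. There the information about $\xi_k$ is at most $n(1+Ch)/\bar v$. By (4), $n$ times its Bayes risk is at least $\bar v-Ch-C/(nh^2)$.

Fix $\xi_1,\dots,\xi_K$, and let $\mathbb P_s$ and $\bar{\mathbb P}$ be the laws of all the data in the two models. Put $Z_s^k=\xi_k(\bar\Omega^k)^{-1/2}E_s(\bar\Omega^k)^{-1/2}$. Gaussian integration gives

$$\int\frac{d\mathbb P_s\,d\mathbb P_{s'}}{d\bar{\mathbb P}}=\prod_k\left\{\frac{\det(I+Z_s^k)\det(I+Z_{s'}^k)}{\det(I+Z_s^k+Z_{s'}^k)}\right\}^{n/2}.$$

Use the expansion $\log\det(I+Z)=\operatorname{tr}Z-\frac12\operatorname{tr}Z^2+O(\|Z\|\|Z\|_F^2)$. The logarithm of the product equals

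$$\frac n2\sum_k\operatorname{tr}(Z_s^kZ_{s'}^k)+O\Big(\frac{Knh^3}{\sqrt m}\Big)=s^T\mathcal Ms'+O\Big(\frac{Knh^3}{\sqrt m}\Big),\qquad\|\mathcal M\|\le\frac{CKnh^2}m.$$

Put $u=Knh^2/\sqrt m$ and suppose $u\le1$. Averaging over $s'$ gives $\mathbb Ee^{s^T\mathcal Ms'}\le e^{\|\mathcal M^Ts\|^2/2}\le e^{Cu^2}$. Thus the $\chi^2$ divergence of the mixture $\mathbb E_s\mathbb P_s$ from $\bar{\mathbb P}$ is at most $Cu$, and their total variation distance is at most $C\sqrt u$. Under (17), every estimator consequently satisfies, for each $k$,

$$n\,\mathbb E(\hat\omega^k-\xi_k)^2\ge\bar v-Ch-\frac C{nh^2}-Cnh^2\sqrt u. \tag{19}$$

It remains to choose the constants. Take $nh^2=C_1/\gamma$, with $C_1$ so large that $C/(nh^2)\le\gamma/24$. Since $K\le m^{1/4}$,

$$nh^2\sqrt u\le(C_1/\gamma)^{3/2}b^{-r/8}=\gamma\,C_1^{3/2}\big\{(2/\alpha^2)^{10}b^{-1/8}\big\}^r.$$

For $d_0$ large enough, this gives $u\le1$ and $Cnh^2\sqrt u\le\gamma/24$ for every $r\ge1$.

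If $n\ge C_2\gamma^{-3}$ with $C_2$ large, then also $Ch\le\gamma/24$. Now (18) and (19) give $\mathcal R_{12}\ge1+\gamma/8$. If $n<C_2\gamma^{-3}$, then $\gamma\le Cn^{-1/3}$, and (16) gives $\mathcal R_{12}\ge1+\gamma/8-Cn^{-1/3}$. Since $\gamma\ge cK^{-C/\log d}$, the theorem follows. ∎

Theorems 3.1 and 4.1 together give the threshold.

**Theorem 4.3.** *Let $n\to\infty$ with $L$ fixed, $d\ge d_0$ and $dK^4\le p\le\exp\{\max(\sqrt n,\sqrt K)\}$. Then*

$$\mathcal R_{12}\to1\quad\Longleftrightarrow\quad\frac dn\to0\ \text{ and }\ \frac{\log K}{\log d}\to\infty.$$

*Proof.* Theorem 4.1 shows that $\liminf\mathcal R_{12}\ge1$ and that both conditions are necessary. If they hold, then eventually $d\le cn$ and $K\ge(D+1)^{44}$, and $\psi\to0$ in Theorem 3.1. ∎

**Remark 3.** Under (17), all populations have identical supports and signs, and corresponding entries differ by a factor of at most two. Moreover, (19) holds for each population separately. The requirement $\log K/\log d\to\infty$ therefore persists under exactly equal sparsity patterns, and under (15) with $C_*=4$.

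**Remark 4.** Either averaging over populations or a condition such as (15) is needed. Taking $\Omega^2=\dots=\Omega^K=I$ reduces inference on population 1 to the case $K=1$. For $p\ge d\ge d_0$, Theorem 4.1 then excludes oracle efficiency.

## 5 Conclusion

A shared sparsity pattern can shorten confidence intervals to the length available when the graph is known, uniformly over weak edges. For well-conditioned Gaussian models with $d=o(n)$, slightly more than $\log p$ populations suffice for the risk of the whole matrix. In the dimension range of Theorem 4.3, a prescribed edge requires a number superpolynomial in the degree, and any such number is enough.

The lower bound is a worst-case statement about squared error, and simpler graph classes may need far fewer populations. The constants in the two exponents of $K^{-\Theta(1/\log d)}$ do not match, and neither the exponent $44$ nor $d_0$ has been optimized. The estimators are designed to establish the thresholds, and their finite-sample performance has not been studied.
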